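# Copula estimation for noisy nonsynchronous Lévy prices: the parametric rate and the cost of synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the copula of the returns of $d$ stocks over a fixed horizon, with no parametric model for the copula or the margins. The log-prices form a Lévy process with finite variance, a nondegenerate Brownian part and jump activity below two. They are observed on $[0,T]$ at independent renewal times whose durations $\xi$ have finite variance. Each stock carries its own independent i.i.d. noise, of unknown law and bounded variance.

We construct an estimator that converges uniformly at the rate $T^{-1/2}$, at every horizon, if $x\log P(\xi\le x)\to0$ as $x\downarrow 0$ for each stock. Poisson arrivals satisfy this condition, and the condition is necessary. When the limit is finite and nonzero, the rate changes at an explicit critical horizon. When durations are bounded below, as on a synchronous grid, the minimax risk is $\exp\{-(a+o(1))(\log T)^{2/3}\}$ with an explicit $a$. For Poisson arrivals, pairing the trades keeps the parametric rate, while previous tick synchronization on a fixed grid destroys it.

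## 1. Introduction

The probability that several stocks fall together depends on their copula, and in general it cannot be read from their correlations. Intraday prices offer many observations from which to learn the copula, but they have two defects. Different stocks trade at different times, which weakens the measured dependence (Epps, 1979). Each recorded price also contains microstructure noise.

For covariances, both defects are well understood. Hayashi and Yoshida (2005) removed the bias due to asynchronicity. Christensen et al. (2010) and Barndorff-Nielsen et al. (2011) allowed for noise, and Bibinger et al. (2014) obtained efficient estimators.

Chakrabarti and Sen (2019) raised the corresponding question for the copula, assuming independent stationary increments and independent renewal arrivals. For elliptical copulas they rescale the correlation of paired returns by a factor computed from the arrival times. For other parametric families they calibrate Kendall's tau by simulation. They name microstructure noise as the first problem left open.

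The closest nonparametric results concern Lévy processes observed without noise. Neumann and Reiß (2009) introduced minimum distance estimation from low-frequency data. Kappus (2015) treated irregular sampling in one dimension, and obtained parametric rates for the density of an increment when all gaps are sufficiently short compared with the horizon. Duval et al. (2024) give minimax results for that density under regular sampling. Bücher and Vetter (2013) and Palmes (2014) estimate the Lévy copula, which describes the jumps only. Vetter (2014) estimates a Lévy measure under noise, with sampling intervals that shrink to zero.

When the trading intensity is fixed, noise creates a deconvolution problem in which the error law is unknown and its characteristic function may vanish. Known rates in such problems are slow. For example, Capitao-Miniconi et al. (2024) find logarithmic minimax rates for Sobolev densities from repeated measurements.

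In this paper we determine the minimax rate for the whole copula under assumptions $\mathcal A_1$–$\mathcal A_3$ of Section 2. These are the assumptions summarized in the abstract. Let $h$ be the horizon, $\sigma^2$ a lower bound on the eigenvalues of the Brownian covariance, and $\omega^2$ an upper bound on the noise variance. The rate is governed by the probability of a very short duration.

| Durations | Minimax risk in the uniform norm |
|---|---|
| $x\log P(\xi\le x)\to0$, e.g. Poisson arrivals | of order $T^{-1/2}$ for every $h$ |
| $x\log P(\xi\le x)\to-\kappa\in(-\infty,0)$ | of order $T^{-1/2}$ if $h>h_*=\frac{2\omega\sqrt\kappa}{\pi\sigma}$, and $T^{-h/(2h_*)+o(1)}$ otherwise |
| smallest duration $\Delta>0$, e.g. a synchronous grid | $\exp\{-(\frac h2+o(1))(\frac{3\pi\sigma}{2\omega\Delta}\log T)^{2/3}\}$ |

One estimator attains all these rates, and the exponents do not depend on $d$. In the worst case over the noise, nonsynchronous Poisson data are therefore far more informative than equally spaced synchronous data. The gain comes from rare bursts of trades, during which the noise can be averaged before the price moves. Random sampling has a classical advantage of a different kind, the removal of aliasing (Shapiro and Silverman, 1960).

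Section 2 constructs the estimator and characterizes the parametric rate. Section 3 treats the other two regimes and the effect of synchronization. Section 4 gives confidence bands, and Section 5 concludes. The proofs are in Appendix A.

## 2. Estimation of the Copula

Let $X=(X^1,\dots,X^d)$, $d\ge2$, be the efficient log-prices, with $X_0=0$. Stock $j$ trades at the times $t^j_k=\xi^j_1+\dots+\xi^j_k$. For $t^j_k\le T$ we observe $t^j_k$ and
$$Y^j(t^j_k)=X^j_{t^j_k}+\varepsilon^j_k .$$
Fix $\sigma,\omega>0$, $M>d\sigma^2$ and $r\in(0,2)$. We make three assumptions.

$\mathcal A_1$: $X$ is a Lévy process with $Ee^{\mathrm iu\cdot X_t}=e^{t\psi(u)}$, Brownian covariance $\Sigma$ and Lévy measure $\nu$, and
$$\Sigma\succeq\sigma^2I,\qquad E|X_1|^2\le M,\qquad \int_{|x|\le1}|x|^r\,\nu(dx)\le M .$$
The set of these exponents $\psi$ is denoted by $\mathcal L$.

$\mathcal A_2$: The arrival processes are renewal processes, independent of each other and of $X$. The durations $\xi^j$ are positive and have finite variance.

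$\mathcal A_3$: The variables $\varepsilon^j_k$ are independent of each other, of $X$ and of the arrival times. For each $j$ they have a common law with variance at most $\omega^2$.

Let $F_h$ and $C_h$ be the distribution function and the copula of $X_h$. The minimax risk is
$$\mathcal R_T(h)=\inf_{\tilde C}\ \sup\ E\|\tilde C-C_h\|_\infty ,$$
where the supremum is over $\psi\in\mathcal L$ and all noise laws allowed by $\mathcal A_3$. The duration laws and $h$ stay fixed as $T\to\infty$.

The letters $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $T$, on $\psi$ or on the noise laws. We write $\mathbb T$ for the $\sigma$-field of the arrival times.

### 2.1 Nesting method

We group the trades so that a short return of each stock lies inside longer returns of all the stocks.

**Definition 1.** A *nest* of size $(k_1,\dots,k_d)$ consists, for each stock $j$, of trade times
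$$a^j_1<\dots<a^j_{k_j}<s^j<\bar s^j<\bar a^j_1<\dots<\bar a^j_{k_j}.$$
We require that the times $a$ of all stocks precede every $s^j$, and that the times $\bar a$ of all stocks follow every $\bar s^j$. The outer returns, inner returns and inner lengths are
$$\bar R^j=\frac1{k_j}\sum_{l=1}^{k_j}\big(Y^j(\bar a^j_l)-Y^j(a^j_l)\big),\qquad R^j=Y^j(\bar s^j)-Y^j(s^j),\qquad \ell^j=\bar s^j-s^j .$$

The outer returns are pre-averaged returns in the sense of Jacod et al. (2009).

**Lemma 1.** *Assume $\mathcal A_1$ and $\mathcal A_3$, with arrival times independent of $X$. For any nest chosen from the arrival times, every $u\in\mathbb R^d$ and every $j$,*
$$E\big[e^{\mathrm iu\cdot\bar R}\big(\mathrm iR^j-\ell^j\,\partial_j\psi(u)\big)\,\big|\,\mathbb T\big]=0. \tag{1}$$

The noise law does not appear in (1). As in the correction of Chakrabarti and Sen, the only adjustment is a length computed from the arrival times. For one noiseless increment, the analogous identity underlies the ratio estimator of Kappus (2015).

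Nests of different shapes can cancel when they are averaged, so we sort them by shape.

> **Algorithm.** For each integer $n\le T$:
>
> 1. Form the *windows* $((l-1)n,ln]$, $1\le l\le T/n$. Divide each into $n^4$ numbered *cells* of length $n^{-3}$.
> 2. Consider the nests that lie in one window and have all $k_j\le n$. The *pattern* $\tau$ of such a nest is the list of $n$, its size, and the cell number of each of its times.
> 3. For each pattern $\tau$, take the lexicographically first nest with that pattern from every window that has one. Call the resulting set $\mathcal N_\tau$ and its cardinality $N_\tau$.

For a given $n$ there are at most $n^{d}\,n^{4d(2n+2)}\le n^{17dn}$ patterns.

### 2.2 Corrected estimator

Let $W$ be the $d$-fold product of the measure $\delta_0(dx)+|x|^{-1+1/(2d)}dx$ on $\mathbb R$. For a candidate exponent $\psi'$ define
$$Q(\psi')=\sum_{\tau:\,N_\tau>0}\frac{n^{-20dn}}{N_\tau}\sum_{j=1}^d\int\Big|\sum_{\mathcal N_\tau}e^{\mathrm iu\cdot\bar R}\big(\mathrm iR^j-\ell^j\partial_j\psi'(u)\big)\Big|^2e^{-|u|}\,W(du),$$
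where $n$ is the window length of $\tau$. This is a method of moments with a continuum of conditions, as in Carrasco and Florens (2000).

The function $Q$ is continuous for locally uniform convergence of gradients. Fix a sequence that is dense in $\mathcal L$ in this topology, and let $\hat\psi$ be its first element with $Q(\hat\psi)\le\inf_{\mathcal L}Q+1$. Our estimator $\hat C_h$ is the copula of the law with characteristic function $e^{h\hat\psi}$.

The estimator uses the class $\mathcal L$. It uses neither $\omega$ nor the noise laws nor the duration laws. We write $\hat{\mathcal R}_T(h)$ for its maximal risk.

### 2.3 The parametric rate

Define
$$\kappa=\max_j\ \limsup_{x\downarrow0}\ \big[-x\log P(\xi^j\le x)\big]\in[0,\infty],\qquad h_*=\frac{2\omega\sqrt\kappa}{\pi\sigma}.$$

**Theorem 1.** *Under $\mathcal A_1$–$\mathcal A_3$, $\hat{\mathcal R}_T(h)\to0$ for every $h>0$. Moreover:*

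*(a) If $\kappa=0$, then for every $h>0$ and all large $T$,*
$$cT^{-1/2}\le\mathcal R_T(h)\le\hat{\mathcal R}_T(h)\le KT^{-1/2}.$$

*(b) If $\kappa>0$, then $\limsup_{T\to\infty}\sqrt T\,\mathcal R_T(h)=\infty$ for every $h<h_*/3$.*

*Hence the rate $T^{-1/2}$ is attainable at all horizons if and only if $\kappa=0$.*

Exponential, gamma, Weibull and lognormal durations all have $\kappa=0$. The horizon may be much shorter than the mean duration, and the noise may be much larger than the return over that horizon.

## 3. Extension to other arrival processes

### 3.1 A critical horizon

Inverse Gaussian durations with shape parameter $\lambda$ have $\kappa=\lambda/2$. For such laws the rate depends on the horizon.

**Theorem 2.** *Assume $\mathcal A_1$–$\mathcal A_3$ and $0<\kappa<\infty$. Suppose that $-x\log P(\xi^j\le x)\to\kappa$ for at least one stock. Then both $\mathcal R_T(h)$ and $\hat{\mathcal R}_T(h)$ are of order $T^{-1/2}$ if $h>h_*$, and both equal $T^{-h/(2h_*)+o(1)}$ if $h\le h_*$.*

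The constant $\pi$ in $h_*$ comes from an extremal problem of Bohman (1960). A law with variance $\omega^2$ can have a characteristic function supported in $[-\pi/\omega,\pi/\omega]$, but in no shorter interval.

### 3.2 Minimal spacing and synchronous data

Let $\Delta=\max_j\operatorname{ess\,inf}\xi^j$. Synchronous observation on a grid is the special case $\xi^j\equiv\Delta$ of $\mathcal A_2$.

**Theorem 3.** *Assume $\mathcal A_1$–$\mathcal A_3$ and $\Delta>0$.*

*(a) For every $h>0$, both $\mathcal R_T(h)$ and $\hat{\mathcal R}_T(h)$ equal*
$$\exp\Big\{-\Big(\frac h2+o(1)\Big)\Big(\frac{3\pi\sigma}{2\omega\Delta}\log T\Big)^{2/3}\Big\}. \tag{2}$$

*(b) Suppose that $\xi^j\equiv\Delta$ and that the noise is known to be $N(0,\omega^2)$. Put $h_G=\Delta\sqrt{1+4\omega^2/(\sigma^2\Delta)}$. For $h<h_G$, the minimax risk over $\mathcal L$ is at least $T^{-h/(2h_G)+o(1)}$.*

The rate (2) is slower than every power of $T$. Part (b) shows that the loss of the parametric rate does not require unusual noise. Since $h_G>\Delta$, it already occurs for one-step returns under Gaussian noise.

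### 3.3 Loss of data under synchronization

We compare two common reductions of the data. In both, the retained prices keep their time stamps.

* *Pairing* keeps the last trade of each stock at or before each refresh time. A refresh time is the first time by which all stocks have traded since the preceding refresh time. For $d=2$ this is the method of Chakrabarti and Sen.
* *Previous tick synchronization* keeps the last trade of each stock at or before each point of a fixed grid of mesh $\Delta$.

For Poisson arrivals we can also dispense with the Brownian part. For $\beta\in(1,2]$, let $\mathcal L_\beta\supset\mathcal L$ be the set of exponents with $E|X_1|^2\le M$ and $-2\operatorname{Re}\psi(u)\ge\sigma^2|u|^\beta-M$ for all $u$.

**Theorem 4.** *Let the arrivals be independent Poisson processes, independent of $X$. Assume $\mathcal A_3$ and let $h>0$.*

*(a) Compute $\hat C_h$ from the paired data, with $\mathcal L_\beta$ in place of $\mathcal L$. Its maximal risk over $\mathcal L_\beta$ is at most $KT^{-1/2}$.*

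*(b) Every estimator based on the previous tick data has maximal risk over $\mathcal L$ at least (2).*

On a fine grid, previous tick synchronization retains almost every trade. The few trades that it discards are those in bursts, and these determine the minimax rate.

## 4. Interval estimation of the copula and Kendall's tau

Put
$$Q_0=4d\int\big[M+2\omega^2+(\sqrt M+M|u|)^2\big]e^{-|u|}\,W(du).$$
For $\alpha\in(0,1)$, let $\mathcal B_h$ be the set of horizon-$h$ copulas of all $\psi'\in\mathcal L$ with $Q(\psi')\le Q_0/\alpha$.

**Theorem 5.** *Assume $\mathcal A_1$ and $\mathcal A_3$, with arbitrary arrival times independent of $X$. Then for every $T$,*
$$P(C_h\in\mathcal B_h\text{ for all }h>0)\ge1-\alpha .$$
*Under the assumptions of Theorems 1, 2 and 3(a), the expected uniform diameter of $\mathcal B_h$ satisfies the upper bounds stated there for $\hat{\mathcal R}_T(h)$.*

Bivariate copulas satisfy $\int C\,dC'=\int C'\,dC$ (Nelsen, 2006, Section 5.1). Their Kendall's taus therefore differ by at most $8\|C-C'\|_\infty$. All our upper bounds and confidence statements thus pass to the Kendall's tau of any two stocks.

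## 5. Conclusion and Future directions

Under $\mathcal A_1$–$\mathcal A_3$, the whole copula can be recovered from noisy nonsynchronous prices. The parametric rate holds at all horizons exactly when short durations are not too rare. Equally spaced data do not meet this condition.

The results concern rates as $T\to\infty$. The constants in the proofs are large, the estimator is not designed for fast computation, and we report no numerical study. If time stamps impose a smallest spacing, Theorem 3 eventually applies, with a large constant in its exponent. A practical estimator with a limit distribution remains to be found. Stochastic volatility, arrival times that depend on prices, and noise that is dependent across stocks are not covered.

## Appendix A. Proofs

Constants never depend on the frequency. Write $q(u)=u^\top\Sigma u$, and let $\varphi_j$ be the characteristic function of $\varepsilon^j_1$. The Lévy–Khintchine formula and $E|X_1|^2\le M$ give
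$$|\nabla\psi(0)|\le\sqrt M,\qquad \nabla\psi\text{ is }M\text{-Lipschitz},\qquad|\psi(u)|\le K(1+|u|)^2. \tag{3}$$
Since $1-\cos y\le2|y|^r$, every $\psi\in\mathcal L$ also satisfies
$$\sigma^2|u|^2\le q(u)\le M|u|^2,\qquad 0\le-2\operatorname{Re}\psi(u)-q(u)\le4M(1+|u|^r). \tag{4}$$

### A.1 Proof of Lemma 1

Define the *profile* of a nest by $v_j(t)=(u_j/k_j)\sum_l1\{a^j_l<t\le\bar a^j_l\}$. Then $u\cdot\bar R$ equals $\int v\cdot dX$ plus noise terms. Hence
$$E[e^{\mathrm iu\cdot\bar R}\mid\mathbb T]=\prod_j|\varphi_j(u_j/k_j)|^{2k_j}\ \exp\int\psi(v(t))\,dt. \tag{5}$$
The noise in $R^j$ has mean zero and is independent of $\bar R$. On $(s^j,\bar s^j]$ we have $v=u$. Now (1) follows from independence of increments and the identity $E[\mathrm iX^j_\ell e^{\mathrm iu\cdot X_\ell}]=\ell\,\partial_j\psi(u)e^{\ell\psi(u)}$. ∎

Given $\mathbb T$, the nests in $\mathcal N_\tau$ are independent. At the true $\psi$, the summands in $Q$ are centred, with second moment at most $2n^2[M+2\omega^2+(\sqrt M+M|u|)^2]$. Since $\sum_nn^{2-3dn}<2$,
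$$E[Q(\psi)\mid\mathbb T]\le Q_0. \tag{6}$$

### A.2 From the exponent to the copula

**Lemma 2.** *Let $0<h'<h$. For all $\psi,\psi'\in\mathcal L$, with $q$ belonging to $\psi$,*
$$\|C_h-C'_h\|_\infty\le K\int|\nabla\psi-\nabla\psi'|\,e^{-h'q/2}\,dW. \tag{7}$$

*Proof.* Copulas are 1-Lipschitz in each argument, so $\|C_h-C_h'\|_\infty\le(d+1)\|F_h-F'_h\|_\infty$. Put $\chi=e^{h\psi}-e^{h\psi'}$.

*Step 1.* We show that
$$\|F_h-F'_h\|_\infty\le K\int(|\chi|+|\nabla\chi|)\,dW. \tag{8}$$
As in Gil-Pelaez (1951), for $y\ne x$ the indicator $1\{y\le x\}$ is the bounded limit, as $R\to\infty$, of
$$\Big(\frac12+\int_0^1\frac{\sin ux}{\pi u}du\Big)+\int_{|u|\le1}e^{-\mathrm iux}\frac{e^{\mathrm iuy}-1}{-2\pi\mathrm iu}du+\int_{1<|u|\le R}e^{-\mathrm iux}\frac{e^{\mathrm iuy}}{-2\pi\mathrm iu}du .$$
The first bracket is bounded in $x$. Multiply over the $d$ coordinates and integrate against $d(F_h-F'_h)$. This gives $3^d$ terms, indexed by disjoint sets $A,B\subset\{1,\dots,d\}$. Each is at most
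$$K\int_{[-1,1]^A}\int_{\{|u|>1\}^B}|\mathrm D_A\chi(u_A,u_B,0)|\prod_{i\in A\cup B}\frac{du_i}{|u_i|},$$
where $\mathrm D_A$ is the mixed difference between $u_i$ and $0$ over $i\in A$.

For $A=\emptyset$ this is at most $K\int|\chi|\,dW$. Otherwise, consider the region where $|u_j|$ is the smallest of the $|u_i|$, $i\in A$. There $|u_j|\le\prod_{i\in A}|u_i|^{1/(2d)}$ and
$$|\mathrm D_A\chi|\le|u_j|\sum_{A'\subset A\setminus\{j\}}\int_0^1|\partial_j\chi(su_j,u_{A'},u_B,0)|\,ds .$$
Integrate out the variables that do not appear, and substitute $su_j$ for $u_j$. The substitution costs the integrable factor $s^{-1/(2d)}$. This proves (8).

*Step 2.* Choose $\epsilon>0$ with $(1-\epsilon)h>h'$, and suppose that $\Sigma'\succeq(1-\epsilon)\Sigma$. Write $\phi=|\nabla\psi-\nabla\psi'|$. By (3) and (4),
$$|\chi(u)|+|\nabla\chi(u)|\le K(1+|u|)^2e^{-(1-\epsilon)hq(u)/2}\Big(\phi(u)+\int_0^1\phi(su)\,ds\Big).$$
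The factor in front of the bracket is at most $Ke^{-h'q(su)/2}$ for every $s\in[0,1]$. For $H\ge0$ and $s\le 1$ we have $\int H(su)W(du)\le s^{-1/2}\int H\,dW$. So (8) gives (7) in this case.

*Step 3.* Choose $R$ with $4M(1+R^r)\le\epsilon\sigma^2R^2/2$. The function $\phi$ is $2M$-Lipschitz, and $e^{-h'q/2}dW\ge c\,du$ on $|u|\le R+1$. Hence there is $c_0>0$ such that, if the integral in (7) is below $c_0$, then $|\psi-\psi'|\le\epsilon\sigma^2R^2/4$ on $|u|\le R$.

In that case (4) gives $u^\top\Sigma'u\ge q(u)-\epsilon\sigma^2R^2\ge(1-\epsilon)q(u)$ for $|u|=R$, so Step 2 applies. If the integral is at least $c_0$, then (7) is trivial. ∎

### A.3 Frequencies that pass through the noise

**Lemma 3.** *Fix $0<b<\pi/\omega$ and an integer $G\ge1$. Let $\varphi$ be the characteristic function of any law with variance at most $\omega^2$. For every $x\in\mathbb R$ there is an integer $m$ with*
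$$1\le m\le\frac{|x|}{Gb}+K,\qquad\Big|\varphi\Big(\frac x{Gm}\Big)\Big|\ge c .$$

*Proof.* We first recall why Bohman's bound holds. Let $\varepsilon$ be centred with finite variance, and suppose that its characteristic function vanishes on $[b,\infty)$. Put $p=2\pi/b$ and $Z=\varepsilon\bmod p$.

The characteristic function and its first two derivatives vanish at all nonzero multiples of $b$. Comparing Fourier coefficients shows that $Z$ is uniform on $[0,p)$, that $E[\varepsilon\mid Z]=0$, and that $E[\varepsilon^2\mid Z]=E\varepsilon^2$. Since $\varepsilon-Z\in p\mathbb Z$, we have $(\varepsilon-Z)(\varepsilon-Z+p)\ge0$. Conditioning on $Z$ gives $E\varepsilon^2\ge Z(p-Z)$ almost surely. Thus $E\varepsilon^2\ge\pi^2/b^2>\omega^2$.

It follows that there are constants $B$ and $c_1>0$ such that every admissible $\varphi$ has $|\varphi(a)|\ge c_1$ at some $a\in[b,B]$. Otherwise a weak limit of centred counterexamples would contradict the bound just proved.

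The function $|\varphi|$ is even and $\omega$-Lipschitz. Take $m=\lceil|x|/(Ga)\rceil$. If $m\ge2\omega B/c_1$, then $|x|/(Gm)$ is within $B/m$ of $a$, so $|\varphi(x/(Gm))|\ge c_1/2$. Otherwise $|x|\le K$, and a large constant $m$ gives $|\varphi(x/(Gm))|\ge1/2$. ∎

### A.4 Counting bursts of trades

Fix an integer $G$ and a number $\delta>0$ with $P(\xi^j\le\delta)>0$ for all $j$. Take integers $m_1,\dots,m_d\ge1$ and numbers $\theta_1,\dots,\theta_G>0$. Starting at the midpoint of each window of length $n$, lay out consecutive left-open *slots* of lengths
$$\theta_1+\delta,\ \dots,\ \theta_G+\delta,\quad\delta,\ \delta,\ \delta,\quad\theta_G+\delta,\ \dots,\ \theta_1+\delta .$$
We assume that they fit in the window. The window is *good* if each stock $j$ trades at least $m_j$ times in each of the $2G$ outer slots, and at least once in each central slot.

**Lemma 4.** *Under $\mathcal A_2$ there are constants $n_0$ and $K$, independent of the $m_j$ and the $\theta_i$, with the following property. For $n\ge n_0$ and*
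$$p=e^{-Kn}\prod_{i=1}^G\prod_{j=1}^dP(\xi^j\le\theta_i/m_j)^{2m_j},$$
*the probability that fewer than $pT/(4n)$ windows are good is at most $Kn/(pT)$.*

*Proof.* We may assume $T\ge4n$. Call a window *active* if every stock trades in its first half. The number of inactive windows is at most
$$\frac2n\sum_j\ \sum_{k:\,t^j_{k-1}\le T}\xi^j_k\,1\{\xi^j_k>n_0/2\}.$$
Apply Chebyshev's inequality twice. Outside an event of probability $K/T$, the $j$th sum has at most $\lceil2T/E\xi^j\rceil$ terms and, for $n_0$ large, is at most $T/(8d)$. Then at least $T/(2n)$ windows are active.

Let $\mathcal F_l$ be generated by the trade times of each stock up to and including its first trade after the start of window $l$. Whether window $l$ is active is $\mathcal F_l$-measurable. Whether it is good is $\mathcal F_{l+1}$-measurable.

Choose $\delta',p_0>0$ with $P(\delta'\le\xi^j\le\delta)\ge p_0$ for all $j$. In an active window, impose the following on the successive durations of stock $j$, one slot after another.

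* Until the left end of the slot has been passed, each duration lies in $[\delta',\delta]$. This produces a trade within $\delta$ of that end.
* If the slot has length $\theta_i+\delta$, each of the next $m_j$ durations is at most $\theta_i/m_j$. These trades stay in the slot.

There are at most $n/\delta'$ conditions of the first kind. By the renewal property and independence of the stocks, an active window $l$ is good with probability at least $p$ given $\mathcal F_l$.

Consequently $\exp\{(1-e^{-1})p\,\#\text{active}-\#\text{good}\}$ has expectation at most one. By Markov's inequality, the event that $\#\text{active}\ge T/(2n)$ and $\#\text{good}<pT/(4n)$ has probability at most $e^{-pT/(16n)}\le16n/(pT)$. ∎

### A.5 The information at one frequency

Define
$$S_j(u)=\sum_{\tau:\,N_\tau>0}\frac{n^{-20dn}}{N_\tau}\Big|\sum_{\mathcal N_\tau}\ell^je^{\mathrm iu\cdot\bar R}\Big|^2 .$$
We treat two cases together.

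* **Case I:** $\kappa<\infty$, $\gamma=1$ and $D_0=h_*$.
* **Case II:** any durations satisfying $\mathcal A_2$, $\gamma=3/2$ and $D_0=2\omega\Delta/(3\pi\sigma)$. Here $\Delta=0$ is allowed.

**Lemma 5.** *For each $D>D_0$ there are $c$ and $K$ such that, with $J(u)=cT\exp\{-Dq(u)^\gamma\}$,*
$$P\big(S_j(u)<J(u)\big)\le K/J(u)\qquad\text{for all }u,\ j\text{ and }T.$$

*Proof. Step 1: the slots.* Fix $b<\pi/\omega$ and $G$. In Case I fix $\kappa'>\kappa$ and $\delta>0$. Then $P(\xi^j\le x)\ge ce^{-\kappa'/x}$ for all $x>0$. In Case II fix $\Delta'>\Delta$ and put $\delta=\Delta'$.

Let $z=1+\sqrt{q(u)}$. Take $m_j$ from Lemma 3 with $x=u_j$ and $\varphi=\varphi_j$. The Euclidean norm of $m=(m_1,\dots,m_d)$ satisfies
$$G|m|\le\frac z{b\sigma}+K. \tag{9}$$
Set $\theta_i=\sqrt{\kappa'}\,G|m|/(iz)$ in Case I, and $\theta_i=\Delta'|m|$ in Case II. The slots have total length at most $K$ in Case I, and at most $Kz$ in Case II.

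Let $n=\lceil K_1z\rceil$. The constant $K_1$ is so large that the slots fit, $n\ge n_0$, $Gm_j\le n$ and $4n^{-3}\le\delta$. It is increased once more in Step 3.

*Step 2: the cost of a burst.* In a good window, form a nest with $k_j=Gm_j$. Take $m_j$ trades of stock $j$ from each outer slot. Take $s^j$ from the first central slot and $\bar s^j$ from the third, so that $\ell^j\ge\delta$.

In the two outer slots with index $i$, the profile satisfies $|v(t)-iu/G|\le|u|/G$. With $\rho=\sqrt M/\sigma$, this gives $\sqrt{q(v(t))}\le z(i+\rho)/G$. Therefore
$$\int q(v(t))\,dt\le\mathcal E:=2z^2\sum_{i=1}^G\Big(\frac{i+\rho}G\Big)^2\theta_i+(2G+3)(1+\rho)^2\delta z^2 .$$

In Case I, $-\log p\le2\kappa'|m|^2\sum_i\theta_i^{-1}+Kz$. Hence
$$\mathcal E-\log p\le2\sqrt{\kappa'}\,G|m|\,z\cdot\frac1{G^2}\sum_{i=1}^G\Big(i+\frac{(i+\rho)^2}i\Big)+(2G+3)(1+\rho)^2\delta z^2+Kz .$$
In Case II, $\theta_i/m_j\ge\Delta'$, so $-\log p\le Kz$. Hence
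$$\mathcal E-\log p\le2\Delta'\,G|m|\,z^2\cdot\frac1{G^3}\sum_{i=1}^G(i+\rho)^2+Kz^2 .$$
As $G\to\infty$, the two normalized sums tend to $1$ and $1/3$.

Fix $D'\in(D_0,D)$. Take $b$ close to $\pi/\omega$, and $\kappa'$ close to $\kappa$ or $\Delta'$ close to $\Delta$. Then take $G$ large and, in Case I, $\delta$ small. By (9), the coefficient of $z^{2\gamma}$ in the last two bounds is then less than $D'$.

By (4), the jumps add at most $Kz^{2\gamma-2+r}=o(z^{2\gamma})$ to $-2\operatorname{Re}\int\psi(v)$. By Lemma 3, the noise factor in (5) is at least $e^{-Kz}$. So for all these nests the modulus of (5) is at least a deterministic number $\mu\le1$ with
$$-\log(p\mu^2)\le D'z^{2\gamma}+K. \tag{10}$$

*Step 3: no cancellation within a pattern.* Suppose that at least $pT/(4n)$ windows are good. Then one of the nests just formed has a pattern $\tau$ with $N_\tau\ge pT/(4n^{1+17dn})$. This pattern can be chosen from $\mathbb T$.

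After translation, the profile of any nest in $\mathcal N_\tau$ agrees with the profile of that nest outside at most $2dn$ cells. By (3), the two integrals $\int\psi(v)$ differ by at most $Kz^2n^{-2}$. This is at most $1/3$ when $K_1$ is large. The noise factors are identical, so the ratio of the two values of (5) has real part at least $1/2$. Also $\ell^j\ge\delta-2n^{-3}\ge\delta/2$ throughout $\mathcal N_\tau$.

Given $\mathbb T$, the sum $\sum_{\mathcal N_\tau}\ell^je^{\mathrm iu\cdot\bar R}$ thus has a mean of modulus at least $N_\tau\delta\mu/4$, and variance at most $N_\tau n^2$. Its modulus is at least $N_\tau\delta\mu/8$, except with probability $64n^2/(\delta^2\mu^2N_\tau)$. Together with Lemma 4, this gives
$$P\big(S_j(u)<J'\big)\le K/J',\qquad J'=\delta^2\mu^2pT\,n^{-40dn}/256. \tag{11}$$
Since $n\log n=o(z^2)$, inequality (10) shows that $J'\ge J(u)$ for a small enough $c$. ∎

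### A.6 Proof of the upper bounds in Theorems 1–3, and of Theorem 5

Fix $A\ge1$ and let $\Psi=\{\psi'\in\mathcal L:Q(\psi')\le Q(\psi)+A\}$. This set contains $\hat\psi$. For $\psi'\in\Psi$,
$$\sum_j\int S_j\,|\partial_j\psi'-\partial_j\psi|^2e^{-|u|}\,dW\le2Q(\psi')+2Q(\psi)\le4Q(\psi)+2A .$$

Let $0<h''<h'<h$ and $w=e^{-h'q/2}$. In Lemma 2, use the Cauchy–Schwarz inequality where $S_j\ge J\ge1$, and use (3) elsewhere. Uniformly over $\Psi$,
$$\|C'_h-C_h\|_\infty\le K\Big((Q(\psi)+A)\int_{J\ge1}\frac{w^2e^{|u|}}J\,dW\Big)^{1/2}+K\sum_j\int(1+|u|)\,w\,1\{J<1\text{ or }S_j<J\}\,dW .$$
By (6) and Lemma 5, the right side has expectation at most
$$K\sup_{x\ge0}\ e^{-h''x/2}\min\big\{1,\ T^{-1/2}e^{Dx^\gamma/2}\big\}.$$

Put $x_T=(D^{-1}\log T)^{1/\gamma}$. The function under the supremum is log-convex on $[0,x_T]$ and decreasing afterwards. Hence
$$E\sup_{\psi'\in\Psi}\|C'_h-C_h\|_\infty\le K\max\big\{T^{-1/2},\ e^{-h''x_T/2}\big\}. \tag{12}$$

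Case II gives consistency for all durations satisfying $\mathcal A_2$. In Case I with $h>h_*$, choose $h_*<D<h''$. Then (12) is $KT^{-1/2}$. The remaining upper bounds follow by letting $D\downarrow D_0$ and $h''\uparrow h$.

For Theorem 5, coverage follows from (6) and Markov's inequality. The exponents defining $\mathcal B_h$ lie in $\Psi$ when $A\ge Q_0/\alpha$, so (12) bounds the diameter. ∎

### A.7 Proof of the lower bounds in Theorems 1–3

We perturb the dependence between the jumps of two stocks at a high frequency. A shift of contours then shows that the noise hides the perturbation.

*Step 1: two densities.* Bohman's density is
$$f_b(x)=\frac1{\pi b}\Big(\int_{-b/2}^{b/2}\cos\frac{\pi t}b\,e^{\mathrm itx}dt\Big)^2=\frac{4\pi b\cos^2(bx/2)}{(\pi^2-b^2x^2)^2}.$$
By Plancherel's theorem it has mass one and variance $\pi^2/b^2$. Its Fourier transform is supported in $[-b,b]$. It is entire, and integration by parts gives $|f_b(x+\mathrm iy)|\le Ke^{b|y|}(1+|x|)^{-4}$.

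For $0<\epsilon<1$ put
$$g_b=(1-\epsilon)f_b+\tfrac\epsilon2\big(f_b(\cdot-\pi/b)+f_b(\cdot+\pi/b)\big).$$
The shifts turn $\cos^2$ into $\sin^2$, so $g_b(x)\ge c(1+|x|)^{-4}$. Thus $g_b$ is an even density with variance $(1+\epsilon)\pi^2/b^2$, and
$$|g_b(x+\mathrm iy)|\le Ke^{b|y|}g_b(x). \tag{13}$$
For $b>\pi/\omega$ and small $\epsilon$, it is an admissible noise density. For the jumps we use $f=g_1$.

*Step 2: the alternatives.* Let $V\ge1$, $U=V+1$ and $0\le\eta\le1/2$. Under $P_\eta$, the process $X$ is $\sigma$ times a standard Brownian motion plus an independent compound Poisson process of rate $\lambda$. The jumps are $(\zeta,s,0,\dots,0)$. Here $s=\pm1$ with equal probabilities, and given $s$ the density of $\zeta$ is
$$f(x)(1+\eta s\sin Ux).$$
For a small fixed $\lambda$, all the exponents $\psi_\eta$ lie in $\mathcal L$. They are real, and the margins of $X$ do not depend on $\eta$.

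Set $u_3=\dots=u_d=0$, and let $(u_1,u_2)$ lie in a small square of fixed size centred at $u^*=(U,\pi/2)$. There
$$\psi_\eta(u)-\psi_0(u)=-\tfrac12\lambda\eta\,\hat f(u_1-U)\sin u_2\le-\tfrac14\lambda\eta .$$
So $e^{h\psi_0}-e^{h\psi_\eta}\ge c\eta e^{-h\sigma^2(U+1)^2/2}$ on the square.

Let $\vartheta$ be a fixed smooth probability density supported in the corresponding square around the origin. Put $\Xi(x)=\int e^{\mathrm i(u^*+y)\cdot x}\vartheta(y)\,dy$ for $x\in\mathbb R^2$. Then $\|\partial_1\partial_2\Xi\|_1\le KU$. Since the margins agree, integration by parts gives
$$|(E_0-E_\eta)\,\Xi(X^1_h,X^2_h)|\le KU\|C_h^\eta-C^0_h\|_\infty .$$
With $q_V=\sigma^2V^2$, it follows that
$$\|C^\eta_h-C^0_h\|_\infty\ge c\,\eta\,e^{-hq_V/2-KV}. \tag{14}$$

*Step 3: the score of one interval.* We drop the superscript of stock 1. Let $\mathcal H$ be generated by $\mathbb T$, the jump times and signs, and the paths and noise of the other stocks. The law of these variables does not depend on $\eta$. Let $n_k$ be the number of jumps in $(t_{k-1},t_k]$, and let
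$$Z_k=\sum_{\text{jumps in }(t_{k-1},t_k]}\frac{s\sin U\zeta}{1+\eta s\sin U\zeta}.$$
Then $E_\eta[Z_k\mid\mathcal H]=0$.

For $k>L\ge0$, the *block* around $k$ is $(t_{k-L-1},t_{k+L}]$. Let $\mathcal G_{k,L}$ be generated by $\mathcal H$, the efficient return of stock 1 over the block, and the variables $Y(t_i)-X_{t_{k-L-1}}$ at the $2L$ interior trades.

**Lemma 6.** *Let the noise density $g$ be bounded on $\mathbb R$ and entire, with $|g(x+\mathrm iy)|\le e^{\Gamma(|y|)}g(x)$ for a continuous function $\Gamma$. For all $\mathcal H$-measurable $y_0,\dots,y_L\ge0$,*
$$|E_\eta[Z_k\mid\mathcal G_{k,L}]|\le Kn_k\exp\Big\{\sum_{|i|\le L}\Big(\frac{y_{|i|}^2}{2\sigma^2\xi_{k+i}}-Vy_{|i|}\Big)+2\sum_{i=1}^L\Gamma(y_i+\dots+y_L)\Big\}. \tag{15}$$

*Proof.* Fix one jump $(\zeta,s)$ in $(t_{k-1},t_k]$, and condition also on all the other jump sizes. For $|i|\le L$, let $w_i$ be the Brownian part of the return over $(t_{k+i-1},t_{k+i}]$. Then $\zeta=x-\sum_iw_i$ for a known number $x$.

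The conditional density of $(w_i)$ is proportional to $(1+\eta s\sin U\zeta)\,\Phi(w)$, where
$$\Phi(w)=f\Big(x-\sum_iw_i\Big)\prod_{|i|\le L}e^{-w_i^2/(2\sigma^2\xi_{k+i})}\prod_{i=1}^Lg(x_{-i}-w_{-i}-\dots-w_{-L})\,g(x_i+w_i+\dots+w_L)$$
and the numbers $x_{\pm i}$ are known. In the last product, interior prices before the jump are computed from the left end of the block, and those after the jump from the right end.

The term of $Z_k$ for this jump therefore has conditional expectation of modulus at most
$$2\,\Big|\int e^{\mathrm iU\sum_iw_i}\,\Phi(w)\,dw\Big|\Big/\int\Phi(w)\,dw .$$
The integrand is entire and has Gaussian decay in horizontal strips. So we may replace each $w_i$ by $w_i+\mathrm iy_{|i|}$ in the numerator. The moduli of the factors change as follows.

* The oscillating factor becomes $e^{-U\sum_i y_{|i|}}$.
* By (13), $f$ grows by at most the factor $Ke^{\sum_i y_{|i|}}$.
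* The $i$th Gaussian factor grows by the factor $e^{y_{|i|}^2/(2\sigma^2\xi_{k+i})}$.
* Each of the two $i$th noise factors grows by at most the factor $e^{\Gamma(y_i+\dots+y_L)}$.

What remains is $\int\Phi$, which cancels. Summing over the $n_k$ jumps gives (15). ∎

Note that $E[n_k^2\mid\mathbb T]\,e^{-\sigma^2V^2\xi_k}\le K$. Taking $L=0$ and $y_0=\sigma^2V\xi_k$ therefore gives
$$E_\eta\big|E_\eta[Z_k\mid\mathcal G_{k,0}]\big|^2\le K. \tag{16}$$

*Step 4: the whole sample.* Let $L\le KV$. Let $\mathcal I$ be a bound on $E_\eta|E_\eta[Z_k\mid\mathcal G_{k,L}]|^2$ for all $k>L$ and all $\eta$. For large $T$, choose a deterministic $N\le KT$ with $P(t_N\le T)\le1/4$. On $\{t_N>T\}$, the data are determined by $\mathcal F=\mathcal H\vee\sigma(Y(t_1),\dots,Y(t_N))$.

Given $\mathcal H$, the likelihood of the jump sizes up to $t_N$ is a polynomial in $\eta$ with logarithmic derivative $\sum_{k\le N}Z_k$. The total variation distance between the laws of the data under $P_0$ and $P_\eta$ is thus at most
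$$\frac14+\int_0^\eta\Big\|E_{\eta'}\Big[\sum_{k\le N}Z_k\,\Big|\,\mathcal F\Big]\Big\|_{L^2(P_{\eta'})}d\eta' .$$

Split the indices $L<k\le N$ into residue classes modulo $2L+1$. Within a class the blocks are disjoint. For a given class, enlarge $\mathcal F$ to the $\sigma$-field generated by:

* the $\mathcal G_{k,L}$ of that class;
* the efficient returns over all intervals outside its blocks;
* the noise at all trades not interior to its blocks.

Given $\mathcal H$, the blocks and these remaining variables are independent. So the conditional expectations of the $Z_k$ given the larger $\sigma$-field are the variables $E_\eta[Z_k\mid\mathcal G_{k,L}]$, and these are orthogonal. Each class thus contributes at most $\sqrt{N\mathcal I}$ to the norm. Each index $k\le L$ contributes at most $K$, by the same enlargement with one block and (16).

The norm is therefore at most $KV\max\{1,\sqrt{T\mathcal I}\}$. With $\eta=cV^{-1}\min\{1,(T\mathcal I)^{-1/2}\}$, the total variation distance is at most $1/2$. Le Cam's two-point argument and (14) give
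$$\mathcal R_T(h)\ge c\,e^{-hq_V/2-KV}\min\{1,(T\mathcal I)^{-1/2}\}. \tag{17}$$
In particular, as $T\to\infty$,
$$\mathcal I\le e^{-Dq_V^\gamma}\ \text{ at }\ q_V=(D^{-1}\log T)^{1/\gamma}\quad\Longrightarrow\quad\log\mathcal R_T(h)\ge-\big(\tfrac h2+o(1)\big)(D^{-1}\log T)^{1/\gamma}. \tag{18}$$

*Step 5: the individual bounds.* Taking $V=1$ and $L=0$ in (17) gives $\mathcal R_T(h)\ge cT^{-1/2}$ for all durations satisfying $\mathcal A_2$.

Now let $g=g_b$ with $b>\pi/\omega$, so that $\Gamma(y)=K+by$. Take $L=\lfloor V/b\rfloor$. The proof of Lemma 6 applies unchanged if $w_i$ and $w_{-i}$ are shifted by different nonnegative amounts $y_i$ and $y_{-i}$. The exponent in (15) is then at most
$$KL+\sum_{|i|\le L}\Big(\frac{y_i^2}{2\sigma^2\xi_{k+i}}-(V-b|i|)\,y_i\Big).$$
Choose $y_i=\sigma^2\xi_{k+i}(V-b|i|)$. The term $i=0$ absorbs $n_k^2$ as in (16), so we may take
$$\mathcal I=e^{KV}\sup_{k>L}E\exp\Big\{-\sigma^2\sum_{1\le|i|\le L}\xi_{k+i}(V-b|i|)^2\Big\}. \tag{19}$$
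In each case below we number the stocks so that stock 1 is the one that determines $\kappa$ or $\Delta$.

*Theorem 2.* For $0<\kappa'<\kappa$ we have $P(\xi\le x)\le Ke^{-\kappa'/x}$ for all $x>0$. For $s\ge1$ we have $(s-1)x+\kappa'/x\ge2\sqrt{\kappa'(s-1)}$. Hence, for all $s>0$,
$$Ee^{-s\xi}=\int_0^\infty se^{-sx}P(\xi\le x)\,dx\le K(1+s)e^{-2\sqrt{\kappa's}} .$$
By (19),
$$\log\mathcal I\le-4\sigma\sqrt{\kappa'}\sum_{i=1}^L(V-bi)+O(V\log V)=-\frac{2\sqrt{\kappa'}}{b\sigma}\,q_V+o(q_V).$$
So (18) applies with $\gamma=1$ and any $0<D<h_*$.

*Theorem 1(b).* Let $0<\kappa'<\kappa$. There are $x_l\downarrow0$ with $P(\xi\le x_l)\le e^{-\kappa'/x_l}$. Choose $V$ so that $q_V=\kappa'/x_l^2$. For $s\le q_V$ we have $Ee^{-s\xi}\le2e^{-sx_l}$. Hence
$$\log\mathcal I\le-\frac{2\sigma^2x_lV^3}{3b}+O(V)=-\frac{2\sqrt{\kappa'}}{3b\sigma}\,q_V+o(q_V).$$
If $h<h_*/3$, then (18) applies with $\gamma=1$ and some $D>h$, along a sequence $T\to\infty$. Along this sequence $\sqrt T\,\mathcal R_T(h)\to\infty$.

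*Theorem 3(a).* We use only the following property:
$$\text{any }i\text{ consecutive durations of stock 1 add up to at least }(i-1)\Delta. \tag{20}$$
The weights $(V-bi)^2$ decrease in $i\le L$. Summation by parts gives
$$\sum_{i=1}^L\xi_{k\pm i}(V-bi)^2\ge\Delta\sum_{i=2}^L(V-bi)^2 .$$
Hence
$$\log\mathcal I\le-\frac{2\Delta}{3b\sigma}\,q_V^{3/2}+O(q_V),$$
and (18) applies with $\gamma=3/2$ and any $0<D<2\omega\Delta/(3\pi\sigma)$.

*Theorem 3(b).* Here $\Gamma(y)=y^2/(2\omega^2)$. Let $\varrho\in(0,1)$ solve $(1-\varrho)^2\omega^2=\sigma^2\Delta\varrho$, and take $y_i=\sigma^2\Delta V\varrho^i$ in (15). The exponent is a multiple of $q_V$. As $L\to\infty$, this multiple tends to
$$\Delta\Big(\frac{1+\varrho^2}{2(1-\varrho^2)}-\frac{1+\varrho}{1-\varrho}+\frac\varrho{1-\varrho^2}\Big)=-\frac\Delta2\cdot\frac{1+\varrho}{1-\varrho}=-\frac{h_G}2 .$$
With a large fixed $L$, (18) applies with $\gamma=1$ and any $0<D<h_G$. Both hypotheses use the same noise law, so the bound holds when that law is known. ∎

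### A.8 Proof of Theorem 4

*(a)* The retained times are functions of the arrival times. Lemma 1 and (6) use only (3), so they hold for the paired data and for $\mathcal L_\beta$.

Fix $u$. Let $z=1+|u|$, $n=\lceil K_1z\rceil$ and $\delta=n^{-2}$. In each window mark five consecutive slots of length $\delta$, and divide each slot into $n+1$ equal parts. Call the window good if every stock trades in every part. The windows are independently good, with probability at least $p=(cn^{-3})^{5d(n+1)}$. Chebyshev's inequality gives the conclusion of Lemma 4 with this $p$.

A part in which all stocks trade contains a refresh time. So each slot of a good window contains at least $n$ retained trades of every stock. Take $k_j\le n$ from Lemma 3 with $G=1$. Form a nest with its outer times in the first and fifth slots, $s^j$ in the second and $\bar s^j$ in the fourth.

By (3), $|\int\psi(v)|\le5\delta Kz^2\le K$. Thus (5) has modulus at least $\mu=e^{-Kz}$. Step 3 of Lemma 5 uses only these facts and (3), so (11) holds. The conclusion of Lemma 5 follows with
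$$J(u)=cT\exp\{-K|u|\log(2+|u|)\}.$$

On $\mathcal L_\beta$ we have $|e^{h\psi(u)}|\le Ke^{-h\sigma^2|u|^\beta/2}$. Steps 1 and 2 of Lemma 2 therefore give (7) with the weight $w(u)=e^{-h\sigma^2|u|^\beta/4}$ in place of $e^{-h'q/2}$. The argument of A.6 bounds the risk by
$$K\Big(\int w^2e^{|u|}J^{-1}dW\Big)^{1/2}+K\int(1+|u|)\,w\,J^{-1/2}\,dW .$$
Since $\beta>1$, this is at most $KT^{-1/2}$.

*(b)* Let $t_1<t_2<\dots$ be the distinct retained trades of stock 1. They are independent of the prices and the noise. They lie in different grid intervals, so (20) holds, and $t_N>T$ for $N=\lceil T/\Delta\rceil+2$. The proof of the lower bound in Theorem 3(a) uses no other property of the times. ∎
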